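# Convergence of the Primal-Dual Regularized Interior-Point Method for Semidefinite Programming without Assumptions on the Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual regularized interior-point method for semidefinite programming takes one Newton step per proximal update. Its main convergence theorem assumes that the iterates are bounded and that the steplengths stay away from zero. We remove both assumptions for exactly computed NT, HKM and dual HKM directions, using a linesearch with two additional safeguards. Neither Slater's condition nor a rank condition is needed.

If a primal-dual solution exists, the residuals vanish and the objective values converge to the optimum for every nonincreasing choice of the regularization parameters. With fixed positive parameters, the iterates converge if and only if a solution exists, and the residuals always converge to the least infeasibility. With centering parameters above $3/4$ and regularization of order $\mu\log^p(1/\mu)$, $p>1$, the iterates converge to a maximally complementary solution of every solvable problem. From a suitably large starting point, the NT variant then needs $O(n\log^p(1/\varepsilon))$ iterations. Convergence of the iterates can fail for $p=1$.

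## 1 Introduction

We study the semidefinite program (SDP)

$$\underset{X\in\mathcal S^n}{\text{minimize}}\ \ C\bullet X\quad\text{subject to}\quad \mathcal AX=b,\ \ X\succeq0,\tag{1}$$

where $\mathcal A:\mathcal S^n\to\mathbb R^m$ is linear, together with its dual

$$\underset{y,Z}{\text{maximize}}\ \ b^Ty\quad\text{subject to}\quad \mathcal A^*y+Z=C,\ \ Z\succeq0.\tag{2}$$

A *solution* is a feasible triple $(X,y,Z)$ with $X\bullet Z=0$. The pair (1)–(2) is *solvable* if it has one.

Interior-point methods obtain their directions from a saddle-point system, which is singular if $\mathcal A$ is not onto. Dehghani, Goffin and Orban [DGO12], extending work of Friedlander and Orban [FO12], use instead the quasi-definite system

$$\begin{bmatrix}-(\mathcal D+\rho I)&\mathcal A^*\\ \mathcal A&\delta I\end{bmatrix}\begin{bmatrix}\Delta X\\ \Delta y\end{bmatrix}=\begin{bmatrix}f_1\\ f_2\end{bmatrix}\tag{3}$$

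with the right-hand side unchanged. This gives the Newton direction of a proximal subproblem centered at the current iterate. The center moves after every step.

Their main result [DGO12, Theorem 5] states that limit points are solutions, provided that $\{(X_k,Z_k)\}$ is bounded and the steplengths are bounded away from zero. For fixed $\rho$ and $\delta$, they show under a boundedness assumption that limit points solve a perturbed problem. These hypotheses concern the run of the algorithm rather than the problem.

We keep the direction and the wide neighborhood of [DGO12], and replace their residual conditions by two safeguards in the linesearch. We then prove the following.

1. On a solvable pair, the residuals and the duality measure $\mu_k$ tend to zero and the objective values converge, for all nonincreasing $\rho_k\ge0$ and $\delta_k>0$ (Theorem 1). The whole sequence converges if both parameters have positive limits (Theorem 2).
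2. For fixed $\rho,\delta>0$ and arbitrary data, the residuals converge to the least infeasibility. A nonzero limit yields a Farkas certificate (Theorem 3).
3. Suppose the pair is solvable, the centering parameters exceed $3/4$, and the regularization is of order $\mu_k\log^p(1/\mu_k)$ with $p>1$. Then the iteration count is polynomial (Theorem 4) and the iterates converge to a maximally complementary solution. For $p\le1$, they are unbounded whenever the set of optimal $(X,Z)$ is unbounded (Theorem 5).

## 2 Motivation and related works

Later analyses obtain guarantees by restricting either the proximal update or the regularization. Pougkakiotis and Gondzio [PG22] tie $\rho$ and $\delta$ to $\mu$ and move the center only when a residual test is passed. They prove an $O(n^4\log(1/\varepsilon))$ bound for SDP and allow inexact directions. They assume strict feasibility, full row rank and bounds on the data, and their conclusion concerns limit points. Cipolla and Gondzio [CG23] allow fixed parameters in quadratic programming, but solve each proximal subproblem to a tolerance that tends to zero. Cornelis and Vanroose [CV21] prove finite termination in linear programming for sufficiently small parameters. Cummins, Santamaria and O'Donoghue [CSO26] recover solutions and certificates from a regularized central path of a homogeneous embedding.

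The central path of a strictly feasible SDP converges to a maximally complementary solution [HKR02], but this does not imply convergence of iterates in a wide neighborhood. Ding and Yang [DY26] obtain convergence to such a solution for a first-order method with a sufficiently small shift. We know of no earlier long-step interior-point method shown to have this property on every solvable SDP.

Our analysis borrows several ideas. The iteration resembles a discretization of the regularized Newton flow of Attouch and Svaiter [AS11]. Our Lyapunov function is modelled on their analysis, which also exhibits a critical rate of decay for the regularization. We treat $X\bullet Z$ as an error in monotonicity, as in [SS99]. The scaled estimates of Section 4 follow Monteiro and Zhang [MZ98], and the lower safeguard on $\mu$ is in the spirit of [KMM93]. Section 7 uses the Minty parametrization, which also links splitting and interior-point methods in [PG26], and compares two Krasnoselskii–Mann sequences as in [BRS92]. The step specific to this paper is Lemma 3: the quantity that forces a short step also decreases the Lyapunov function.

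## 3 Notation

We write $w=(X,y,Z)$, $u=(X,y)$ and $\mu=X\bullet Z/n$. Pairs carry the inner product $\langle u,u'\rangle=X\bullet X'+y^Ty'$. We set $M=\operatorname{diag}(\rho I,\delta I)$, so that $\|u\|_M^2=\rho\|X\|_F^2+\delta\|y\|^2$. The residual of $w$ is

$$r(w):=(C-\mathcal A^*y-Z,\ \mathcal AX-b),$$

and $r_k:=r(w_k)$. The terms in $\mathcal A$ cancel to give

$$\langle r(w)-r(w'),u-u'\rangle=-(X-X')\bullet(Z-Z').\tag{4}$$

Let $\Omega$ be the closed convex set of pairs $u^*=(X^*,y^*)$ that form a solution with $Z^*=C-\mathcal A^*y^*$. A solution is *maximally complementary* if it maximizes $\operatorname{rank}X^*+\operatorname{rank}Z^*$. For $u^*\in\Omega$, define

$$G(w;u^*):=X\bullet Z^*+X^*\bullet Z,\qquad G_k(u^*):=G(w_k;u^*).$$

This function is affine in each argument, and nonnegative if $X,Z\succeq0$. By (4),

$$\langle r(w),u-u^*\rangle=G(w;u^*)-X\bullet Z.\tag{5}$$

If $v^*$ is the optimal value, then $C\bullet X-v^*=X\bullet Z^*+(\mathcal AX-b)^Ty^*$ and $v^*-b^Ty=X^*\bullet(C-\mathcal A^*y)$. Hence, for $X,Z\succeq0$,

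$$\max\{|C\bullet X-v^*|,\ |b^Ty-v^*|\}\le G(w;u^*)+\|u^*\|\,\|r(w)\|.\tag{6}$$

## 4 The regularized Newton direction

Fix $0<\gamma<1<\bar\gamma\le\infty$ and let

$$\mathcal N:=\{w\mid X,Z\succ0,\ \ \gamma\mu\le\lambda_i(XZ)\le\bar\gamma\mu\ \text{ for all } i\}.$$

On $\mathcal N$ we have $Z\succeq\gamma\mu X^{-1}$ and $X\succeq\gamma\mu Z^{-1}$.

Let $H_P(B)$ be the symmetric part of $PBP^{-1}$. For $w\in\mathcal N$, $\sigma\in(0,1)$, $\rho\ge0$ and $\delta>0$, the direction of [DGO12] solves

$$\begin{aligned}-\rho\Delta X+\mathcal A^*\Delta y+\Delta Z&=C-\mathcal A^*y-Z,\\ \mathcal A\Delta X+\delta\Delta y&=b-\mathcal AX,\\ H_P(X\Delta Z+\Delta XZ)&=\sigma\mu I-H_P(XZ).\end{aligned}\tag{7}$$

Eliminating $\Delta Z$ gives (3). We allow three scalings:

- the NT direction, $P=W^{-1/2}$, where $W\succ0$ and $WZW=X$;
- the HKM direction, $P=Z^{1/2}$;
- the dual HKM direction, $P=X^{-1/2}$.

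Put $\omega:=1$ for NT and $\omega:=(\min\{\bar\gamma,n\}/\gamma)^{1/2}$ for the other two.

With $w(\alpha):=w+\alpha\Delta w$ and $\pi:=\Delta X\bullet\Delta Z$, system (7) gives

$$r(w(\alpha))=(1-\alpha)r(w)-\alpha M\Delta u,\tag{8}$$

$$\begin{aligned}H_P(X(\alpha)Z(\alpha))&=(1-\alpha)H_P(XZ)+\alpha\sigma\mu I+\alpha^2H_P(\Delta X\Delta Z),\\ \mu(\alpha)&=(1-\alpha+\alpha\sigma)\mu+\alpha^2\pi/n.\end{aligned}\tag{9}$$

**Lemma 1.** *System (7) has a unique solution. There is a number $\nu\ge0$ such that*

$$\sigma n\mu+\pi+\nu/2\le n\mu/\gamma,\tag{10}$$

$$\begin{gathered}|\pi|\le\nu/2,\qquad \|H_P(\Delta X\Delta Z)\|_F\le\omega\nu/2,\\ \|X^{-1/2}\Delta XX^{-1/2}\|_F^2+\|Z^{-1/2}\Delta ZZ^{-1/2}\|_F^2\le\nu/(\gamma\mu).\end{gathered}\tag{11}$$

**Proof.** The matrices $\hat X=PXP^T$ and $\hat Z=P^{-T}ZP^{-1}$ commute. Multiplying $P$ on the left by an orthogonal matrix does not change (7), so we may take $\hat X=\operatorname{diag}(x_i)$ and $\hat Z=\operatorname{diag}(z_i)$. The products $x_iz_i$ are the eigenvalues of $XZ$ and of $H_P(XZ)$.

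Scale $\Delta X$ and $\Delta Z$ in the same way, and define

$$t_{ij}:=\frac{x_i+x_j}{z_i+z_j},\qquad U_{ij}:=t_{ij}^{-1/2}\Delta\hat X_{ij},\qquad V_{ij}:=t_{ij}^{1/2}\Delta\hat Z_{ij}.$$

Then $U\bullet V=\pi$, and the last equation of (7) reads

$$U+V=\operatorname{diag}\big((\sigma\mu-x_iz_i)/\sqrt{x_iz_i}\big).$$

For the homogeneous system, the last equation gives $\pi=-\|U\|_F^2$, while the first two give $\pi=\|\Delta u\|_M^2$. Hence $U=V=0$ and $\Delta y=0$, so the square system (7) is nonsingular.

Let $\nu:=\|U\|_F^2+\|V\|_F^2$. Then $|\pi|\le\nu/2$ and

$$\nu+2\pi=\|U+V\|_F^2\le n\mu(1-2\sigma+\sigma^2/\gamma),$$

which gives (10).

Each $t_{ij}$ lies between the smallest and the largest of the ratios $x_i/z_i$. The quotient of those two numbers is at most $\omega^2$. Thus $\|\Delta\hat X\|_F\|\Delta\hat Z\|_F\le\omega\nu/2$.

Finally, $x_iz_i\ge\gamma\mu$ implies that $t_{ij}/(x_ix_j)$ and $1/(t_{ij}z_iz_j)$ are at most $1/(\gamma\mu)$. This proves the last bound, whose left side is invariant under the scaling. □

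## 5 A long-step path-following method

Fix $0<\beta_1<\sigma_{\min}\le\sigma_{\max}<\beta_2<1$ and a finite $\chi\ge2$. A steplength $\alpha\in(0,1]$ is *admissible* if

$$w(\alpha)\in\mathcal N,\tag{12a}$$

$$\mu(\alpha)\le(1-(1-\beta_2)\alpha)\mu,\tag{12b}$$

$$\mu(\alpha)\ge(1-(1-\beta_1)\alpha)\mu,\tag{12c}$$

$$X(\alpha)\preceq\chi X,\qquad Z(\alpha)\preceq\chi Z.\tag{12d}$$

Conditions (12a) and (12b) come from [DGO12]. The other two are our safeguards.

Condition (12d) is redundant if $\chi\ge2n/\gamma$. Indeed, (7) gives $X(\alpha)\bullet Z+X\bullet Z(\alpha)\le2n\mu$. Hence $X(\alpha)\preceq2n\mu Z^{-1}\preceq(2n/\gamma)X$, and likewise for $Z(\alpha)$.

**Algorithm 5.1** Safeguarded primal-dual regularized method

> **Step 0. [Initialize]** Choose $w_0\in\mathcal N$, $\rho_0\ge0$ and $\delta_0>0$. Set $k=0$.
>
> **Step 1. [Direction]** Choose $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ and solve (7) at $w_k$ with $\rho_k$ and $\delta_k$.
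>
> **Step 2. [Linesearch]** Let $\alpha_k$ be the largest admissible steplength, or the first admissible one among $1,\frac12,\frac14,\dots$
>
> **Step 3. [Update]** Set $w_{k+1}=w_k(\alpha_k)$. Choose $\rho_{k+1}\in[0,\rho_k]$ and $\delta_{k+1}\in(0,\delta_k]$. Increase $k$ and return to Step 1.

We analyze the infinite sequence, so no stopping test is included. Define

$$c_0:=\min\Big\{\sigma_{\min}\frac{1-\gamma}{1+\gamma},\ \sigma_{\min}\frac{\bar\gamma-1}{\bar\gamma+1},\ \sigma_{\min}-\beta_1,\ \beta_2-\sigma_{\max},\ \frac\gamma2\Big\},\qquad c_1:=\frac{c_0}{2\omega}.$$

The second entry is omitted if $\bar\gamma=\infty$.

**Lemma 2.** *Step 2 is well defined, and*

$$\alpha_k(\nu_k+\mu_k)\ge2c_1\mu_k.\tag{13}$$

**Proof.** We show that every $\alpha\in(0,1]$ with $\alpha\omega\nu\le2c_0\mu$ is admissible. By (9) and (11),

$$|\mu(\alpha)-(1-\alpha+\alpha\sigma)\mu|\le\alpha c_0\mu,$$

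which gives (12b) and (12c). Likewise, the eigenvalues of $H_P(X(\alpha)Z(\alpha))$ lie between

$$(1-\alpha)\gamma\mu+\alpha(\sigma-c_0)\mu\quad\text{and}\quad(1-\alpha)\bar\gamma\mu+\alpha(\sigma+c_0)\mu.$$

By the choice of $c_0$, they lie in $[\gamma\mu(\alpha),\bar\gamma\mu(\alpha)]$. The same holds for every shorter step. So $X(\alpha)Z(\alpha)$ is nonsingular along the segment, and both factors remain positive definite.

The real eigenvalues of a matrix lie between the extreme eigenvalues of its symmetric part, and (12a) follows. Since $\alpha^2\nu\le\gamma\mu$, the last bound in (11) gives (12d).

The admissible set is closed in $(0,1]$, because $\mu(\alpha)\ge\beta_1\mu$ on it. Both rules in Step 2 therefore return a step, and either $\alpha_k=1$ or $\alpha_k\omega\nu_k\ge c_0\mu_k$. In both cases (13) holds. □

Conditions (12b) and (12c) also imply

$$\sum_k\alpha_k\mu_k\le\frac{\mu_0}{1-\beta_2},\qquad\text{and}\qquad \mu_k\to0\iff\sum_k\alpha_k=\infty.\tag{14}$$

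## 6 Convergence analysis

Throughout this section, (1)–(2) is solvable.

**Definition 1.** Positive weights $\{\tau_k\}$ are *compatible* with a run of the algorithm if $\tau_0=1$, the sequences $\rho_k/\tau_k$ and $\delta_k/\tau_k$ are nonincreasing, and

$$\tau_{k+1}\le\tau_k\le(1+\kappa\alpha_k)\tau_{k+1}$$

for some constant $\kappa\in[0,1/\chi)$.

The weights $\tau_k\equiv1$ are always compatible, with $\kappa=0$. Given compatible weights and $u^*\in\Omega$, put $N_k:=M_k/\tau_k$ and

$$W_k(u^*):=\tfrac12\|u_k-u^*\|_{N_k}^2+G_k(u^*)/\tau_k.$$

We omit $u^*$ when it is fixed.

**Lemma 3.** *For compatible weights and every $u^*\in\Omega$,*

$$W_{k+1}+(1-\kappa\chi)\frac{\alpha_kG_k}{\tau_k}+\frac{\alpha_k}2\|\Delta u_k\|_{N_k}^2+c_1\frac{\mu_k}{\tau_k}\le W_k+\frac{2n}\gamma\,\frac{\alpha_k\mu_k}{\tau_k}.\tag{15}$$

**Proof.** Drop the index $k$, and let $e:=u_k-u^*$ and $G^+:=G(w_k+\Delta w_k;u^*)$. By (8) and (9), the point $w_k+\Delta w_k$ has residual $-M\Delta u$ and complementarity $\sigma n\mu+\pi$. Applying (5) to it gives

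$$G^++\langle e,M\Delta u\rangle+\|\Delta u\|_M^2=\sigma n\mu+\pi.\tag{16}$$

Multiply by $\alpha$ and use $G_{k+1}=(1-\alpha)G_k+\alpha G^+$ to obtain

$$\tfrac12\|e+\alpha\Delta u\|_M^2+G_{k+1}+\alpha\big(1-\tfrac\alpha2\big)\|\Delta u\|_M^2=\tfrac12\|e\|_M^2+(1-\alpha)G_k+\alpha(\sigma n\mu+\pi).$$

By (10) and (13),

$$\alpha(\sigma n\mu+\pi)\le\frac{\alpha n\mu}\gamma-\frac{\alpha\nu}2\le\frac{2\alpha n\mu}\gamma-c_1\mu.$$

Now divide by $\tau_k$. We have $N_{k+1}\preceq N_k$, and (12d) gives $G_{k+1}\le\chi G_k$. Therefore

$$G_{k+1}/\tau_{k+1}\le G_{k+1}/\tau_k+\kappa\chi\alpha G_k/\tau_k,$$

and (15) follows. □

Let $\bar\rho:=\max\{\rho_0,\delta_0\}$. By (8), convexity and $N_k\preceq\bar\rho I$,

$$\|r_{k+1}\|^2\le(1-\alpha_k)\|r_k\|^2+\bar\rho\,\tau_k^2\alpha_k\|\Delta u_k\|_{N_k}^2.\tag{17}$$

We can now prove convergence with no hypothesis on the iterates, the steplengths or the rate at which the regularization decreases.

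**Theorem 1.** *Suppose (1)–(2) is solvable. Every run of Algorithm 5.1 satisfies*

$$\sum_k\alpha_k=\infty,\qquad\sum_k\mu_k<\infty,\qquad r_k\to0,\qquad C\bullet X_k\to v^*,\qquad b^Ty_k\to v^*.$$

*In particular, every limit point of $\{w_k\}$ is a solution.*

**Proof.** Take $\tau_k\equiv1$ and sum (15). By (14), $W_k$ is bounded by a constant $\Gamma$, and both $\sum\mu_k$ and $\sum\alpha_k\|\Delta u_k\|_{M_k}^2$ are finite. Thus $\mu_k\to0$, and (14) gives $\sum\alpha_k=\infty$. Inequality (17) and Lemma 4 of Appendix A give $r_k\to0$.

By (16) and (10),

$$G^+\le b_k:=n\mu_k/\gamma+\sqrt{2\Gamma}\,\|\Delta u_k\|_{M_k},$$

and $\sum\alpha_kb_k^2<\infty$. Since $G_{k+1}^2\le(1-\alpha_k)G_k^2+\alpha_kb_k^2$, Lemma 4 gives $G_k\to0$. The objective values converge by (6). □

The next result identifies the series that governs convergence of the iterates themselves.

**Theorem 2.** *Suppose (1)–(2) is solvable and $\{\tau_k\}$ is compatible. Let $S:=\sum_k\alpha_k\mu_k/\tau_k$.*

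*i. If $S<\infty$, and $\rho_k/\tau_k$ and $\delta_k/\tau_k$ have positive limits, then $\{w_k\}$ converges to a solution. This holds in particular whenever $\rho_k$ and $\delta_k$ have positive limits.*

*ii. If $S=\infty$, $M_k=\tau_kM_0$ for all $k$, and the set of optimal $(X,Z)$ is unbounded, then $\{w_k\}$ is unbounded.*

**Proof.** For part i, (15) and Lemma 4 show that, for every $u^*\in\Omega$, the sequence $W_k(u^*)$ converges and $\sum\alpha_kG_k(u^*)/\tau_k<\infty$. Hence $\{u_k\}$ is bounded. So is $\{Z_k\}$, because $r_k\to0$.

Choose finitely many points $u^i\in\Omega$ whose affine hull contains $\Omega$. Since $\sum\alpha_k=\infty$, there is a subsequence along which every $G_k(u^i)/\tau_k$ tends to zero and $u_k$ converges. Its limit $u_\infty$ lies in $\Omega$ by Theorem 1.

The quantity $G_k(u_\infty)$ is a fixed affine combination of the $G_k(u^i)$. Thus $W_k(u_\infty)\to0$ along the subsequence, and hence along the whole sequence. It follows that $u_k\to u_\infty$, and $Z_k$ converges because $r_k\to0$. For the last assertion of part i, take $\tau_k\equiv1$ and use (14).

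For part ii, the closed convex set of optimal $(X,Z)$ has a nonzero recession direction $(D,D')$. Here $D,D'\succeq0$ and $D'=-\mathcal A^*\eta$ for some $\eta$. Put $d:=(D,\eta)$, so that $u^*+d\in\Omega$ for $u^*\in\Omega$. By (5),

$$h_k:=X_k\bullet D'+D\bullet Z_k=-\langle r_k,d\rangle.$$

Condition (12d) gives $0\le h_{k+1}\le\chi h_k$. From (8),

$$\langle M_0d,u_{k+1}-u_k\rangle=\frac{h_{k+1}-(1-\alpha_k)h_k}{\tau_k}\ge\frac{h_{k+1}}{\tau_{k+1}}-\frac{h_k}{\tau_k}+(1-\kappa\chi)\frac{\alpha_kh_k}{\tau_k}.$$

If $\{w_k\}$ were bounded, summation would give $\sum\alpha_kh_k/\tau_k<\infty$. But $Z_k\succeq\gamma\mu_kX_k^{-1}$ and $X_k\succeq\gamma\mu_kZ_k^{-1}$ would also give $h_k\ge c\mu_k$ for some $c>0$. This contradicts $S=\infty$. □

**Remark 1.** With $\tau_k\equiv1$, condition (12d) is not used. Condition (12c) and the rule in Step 2 serve only to prove $\sum\mu_k<\infty$ and $\sum\alpha_k=\infty$. The other conclusions of Theorem 1 therefore hold for any steplengths that satisfy (12a), (12b) and $\sum\alpha_k=\infty$. The hypotheses of [DGO12, Theorem 5] imply these conditions and solvability. So its conclusion on limit points extends to their own linesearch under weaker hypotheses.

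## 7 Algorithm based on fixed regularization parameters

We now drop solvability. Let $\mathcal R$ be the closure of $\{r(w)\mid X,Z\succeq0\}$. It is a product of two closed convex sets. Its element of least norm, $\bar r=(\bar R_d,\bar r_p)$, is therefore the same for the Euclidean norm and for $\|\cdot\|_{M^{-1}}$.

**Theorem 3.** *Let $\mathcal A$, $b$ and $C$ be arbitrary. Run Algorithm 5.1 with $\rho_k\equiv\rho>0$ and $\delta_k\equiv\delta>0$. Then*

*i. $\mu_k\to0$ and $r_k\to\bar r$.*

*ii. If $\bar r_p\ne0$, then $\mathcal A^*\bar r_p\succeq0$ and $b^T\bar r_p<0$, so (1) is infeasible. If $\bar R_d\ne0$, then $D:=-\bar R_d$ satisfies $D\succeq0$, $\mathcal AD=0$ and $C\bullet D<0$, so (2) is infeasible.*

*iii. If (1)–(2) is solvable, then $\{w_k\}$ converges to a solution. Otherwise $\|u_k\|\to\infty$.*

**Proof.** Put $q:=M^{-1}r(w)$ and $E:=q+\Delta u$. By (4) and (8),

$$\pi=\langle E,E-q\rangle_M\ge-\tfrac14\|q\|_M^2,\qquad q_{k+1}=q_k-\alpha_kE_k.$$

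Together with (10), this gives

$$\|q_{k+1}\|_M^2=\|q_k\|_M^2+2\alpha_k\pi_k-\alpha_k(2-\alpha_k)\|E_k\|_M^2\le\|q_k\|_M^2+2n\alpha_k\mu_k/\gamma.$$

So $\|q_k\|_M$ converges, by (14) and Lemma 4. Then (10) shows that $\{\nu_k\}$ is bounded, and (13) gives $\alpha_k\ge c\mu_k$ for some $c>0$. A finite sum $\sum\alpha_k$ would force $\mu_k\to0$, contrary to (14). Hence $\sum\alpha_k=\infty$ and $\mu_k\to0$.

Next set $\zeta:=u+q$. By (8), $\zeta_{k+1}=\zeta_k-\alpha_kq_k$. For two triples with positive semidefinite matrices, (4) gives

$$\langle q-q',\zeta-\zeta'\rangle_M\ge\|q-q'\|_M^2-X\bullet Z-X'\bullet Z'.\tag{18}$$

Call $w'$ *complementary* if $X',Z'\succeq0$ and $X'\bullet Z'=0$. We need two facts about such triples.

First, every pair $(Y,\eta)$ equals $\zeta'$ for some complementary triple. To see this, let $X'$ minimize

$$C\bullet X+\tfrac\rho2\|X-Y\|_F^2+\tfrac1{2\delta}\|\mathcal AX-b-\delta\eta\|^2$$

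over $X\succeq0$. Let $Z'$ be the gradient at $X'$, and put $y'=\eta-(\mathcal AX'-b)/\delta$.

Second, residuals of complementary triples are dense in $\mathcal R$. Indeed, if $X,Z\succ0$, shifting $(C,b)$ by the residual of $w$ makes both problems strictly feasible. The shifted pair then has a solution, which is a complementary triple with the same residual as $w$.

Take any complementary $w'_0$. Define complementary triples $w'_k$ by $\zeta'_{k+1}=\zeta'_k-\alpha_kq'_k$. Inequality (18), applied to $w'_{k+1}$ and $w'_k$, gives

$$\langle q'_{k+1}-q'_k,q'_k\rangle_M\le-\|q'_{k+1}-q'_k\|_M^2,$$

so $\|q'_k\|_M$ is nonincreasing. Applied to $w_k$ and $w'_k$, it gives

$$\|\zeta_{k+1}-\zeta'_{k+1}\|_M^2\le\|\zeta_k-\zeta'_k\|_M^2-\alpha_k\|q_k-q'_k\|_M^2+2n\alpha_k\mu_k.$$

Thus $\liminf\|q_k-q'_k\|_M=0$, and $\lim\|q_k\|_M\le\|q'_0\|_M$. By density, $\lim\|r_k\|_{M^{-1}}\le\|\bar r\|_{M^{-1}}$. Since $r_k\in\mathcal R$, the projection inequality yields

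$$\|r_k-\bar r\|_{M^{-1}}^2\le\|r_k\|_{M^{-1}}^2-\|\bar r\|_{M^{-1}}^2\to0.$$

This proves part i.

For all $y$ and all $X,Z\succeq0$, the projection inequalities of the two factors of $\mathcal R$ read

$$\bar r_p^T(\mathcal AX-b)\ge\|\bar r_p\|^2,\qquad\bar R_d\bullet(C-\mathcal A^*y-Z)\ge\|\bar R_d\|_F^2.$$

Part ii follows from them.

The solvable case of part iii is Theorem 2(i). Suppose there is no solution. If $\bar r=0$, a bounded subsequence of $\{u_k\}$ would produce one, by part i. If $\bar r\ne0$, then

$$\langle\zeta_{k+1}-\zeta_k,\bar r\rangle\le-\alpha_k\|\bar r\|_{M^{-1}}^2,$$

so $\|\zeta_k\|\to\infty$ while $q_k$ stays bounded. In both cases $\|u_k\|\to\infty$. □

## 8 Algorithm based on decreasing regularization parameters

Let $\ell_k:=\log(\mu_0/\mu_k)$. For $p>0$, put $g(\ell):=(1+\ell/p)^p$. For $p=0$, put $g\equiv1$.

**Algorithm 8.1** Run Algorithm 5.1 with $\chi=2$, $\beta_1=3/4$, $\rho_0,\delta_0>0$ and

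$$\rho_k=\tau_k\rho_0,\qquad\delta_k=\tau_k\delta_0,\qquad\tau_k:=\frac{\mu_k}{\mu_0}\,g(\ell_k).$$

By (12b) and (12c),

$$\mu_k/\mu_{k+1}\le1+\alpha_k/3,\qquad(1-\beta_2)\alpha_k\le\ell_{k+1}-\ell_k\le\alpha_k/3.\tag{19}$$

Since $0\le g'/g\le1$, the weights are compatible with $\kappa=1/3$. Moreover,

$$\sum_{j=i}^{k-1}\frac{\alpha_j\mu_j}{\tau_j}\asymp\mu_0\int_{\ell_i}^{\ell_k}\frac{d\ell}{g(\ell)}.\tag{20}$$

The constants in (20) and in Theorem 4 depend only on $p,\gamma,\bar\gamma,\sigma_{\min},\sigma_{\max}$ and $\beta_2$.

**Theorem 4.** *Suppose (1)–(2) is solvable, and let $p=0$ or $p>1$. Fix $u^*\in\Omega$ and put $\Theta:=n+W_0(u^*)/\mu_0$. For $\varepsilon\in(0,\frac12]$, Algorithm 8.1 satisfies*

$$\mu_k\le\varepsilon\mu_0,\qquad G_k(u^*)\le\varepsilon\Theta\mu_0,\qquad\|r_k\|^2\le\varepsilon^2(\|r_0\|^2+\bar\rho\,\Theta\mu_0)$$

*for all $k\ge K$, where*

$$K=O\big(\omega\,\Theta\log^{\max\{1,p\}}(1/\varepsilon)\big).$$

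*For $p=0$, the same bound holds if $\rho_k/\mu_k$ and $\delta_k/\mu_k$ are merely nonincreasing.*

**Proof.** Summing (15), and using $\mu_j/\tau_j=\mu_0/g(\ell_j)\ge\mu_0/g(\ell_k)$ for $j<k$, gives

$$W_k+\frac12\sum_{j<k}\alpha_j\|\Delta u_j\|_{N_j}^2+\frac{c_1\mu_0k}{g(\ell_k)}\le B_k:=W_0+\frac{2n}\gamma\sum_{j<k}\frac{\alpha_j\mu_j}{\tau_j}.$$

By (20), $B_k=O(\Theta\mu_0(1+\ell_k))$ if $p=0$, and $B_k=O(\Theta\mu_0)$ if $p>1$. Hence

$$k=O\big(\omega\Theta(1+\ell_k)^{\max\{1,p\}}\big).$$

Also $G_k\le\tau_kB_k$. Divide (17) by $\tau_{k+1}^2$ and sum. Since $(1+\alpha/3)^2(1-\alpha)\le1$ and $(1+\alpha/3)^2\le2$, we obtain

$$\|r_k\|^2\le\tau_k^2(\|r_0\|^2+4\bar\rho B_k).\tag{21}$$

Finally, $\tau_k(1+\ell_k)=O(e^{-\ell_k/2})$. All three inequalities therefore hold once $\ell_k\ge2\log(1/\varepsilon)+O(1)$. The proof used only compatibility of the weights, which gives the last assertion. □

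Suppose that $X_0=Z_0=\xi I$ with $X^*,Z^*\preceq\xi I$, that $\rho_0\le1$, and that $\delta_0\|y_0-y^*\|^2\le n\xi^2$. Then $W_0\le3n\mu_0$, so $\Theta\le4n$. For the NT direction, $K$ is then $O(n\log(1/\varepsilon))$ if $p=0$ and $O(n\log^p(1/\varepsilon))$ if $p>1$. The first bound has the order known for feasible long-step methods [MZ98].

The last theorem shows what the logarithmic factor in the regularization achieves.

**Theorem 5.** *Suppose (1)–(2) is solvable, and run Algorithm 8.1.*

*i. If $p>1$, then $\{w_k\}$ converges to a maximally complementary solution. Moreover,*

$$\mu_k\le K_0\exp(-ck/(\omega n)).$$

*Here $c>0$ depends only on the constants listed before Theorem 4, while $K_0$ may depend on the problem and the run.*

*ii. If $0\le p\le1$ and the set of optimal $(X,Z)$ is unbounded, then $\{w_k\}$ is unbounded.*

**Proof.** Theorem 1 gives $\ell_k\to\infty$. By (20), $S$ is finite exactly when $p>1$. Theorem 2 therefore proves part ii and, for $p>1$, convergence to a solution $w_\infty$.

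Let $p>1$. We measure pairs $u$ in the inner product of $M_0$ and put

$$s_k:=\sum_{j\ge k}\frac{\alpha_j\mu_j}{\tau_j}\asymp\mu_0(1+\ell_k)^{1-p}.$$

From here on, $O$ and $o$ may depend on the problem and the run.

*Step 1: a tail estimate.* Let $\bar u_k$ be the projection of $u_k$ onto $\Omega$, and let $d_k:=\|u_k-\bar u_k\|_{M_0}$. By (21), $\|r_k\|+n\mu_k=O(\tau_k)$.

Apply Lemma 6 to the functions $\operatorname{dist}(u,\Omega)$ and $\|r(w)\|+X\bullet Z$, on the triples with $X,Z\succeq0$ in a closed ball containing the iterates. It gives $d_k=O(\tau_k^\vartheta)$ for some $\vartheta>0$.

Now $\tau_k$ decays exponentially in $\ell_k$, whereas $s_k$ decays polynomially. So $d_k$ and $\tau_k$ are $o(s_k)$. The ratio $\mu_k/\tau_k=\mu_0/g(\ell_k)$ is also $o(s_k)$. By (5),

$$W_k(\bar u_k)=\tfrac12d_k^2+\frac{n\mu_k+\langle r_k,u_k-\bar u_k\rangle}{\tau_k}=o(s_k).$$

Summing (15) from $k$ onward, with $u^*=\bar u_k$, gives

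$$\tfrac12\|u_\infty-\bar u_k\|_{M_0}^2+c_1\sum_{j\ge k}\frac{\mu_0}{g(\ell_j)}\le\Big(\frac{2n}\gamma+o(1)\Big)s_k.\tag{22}$$

Together with $d_k=o(s_k)$ and $\|r_k\|=o(s_k)$, this shows that

$$\|w_k-w_\infty\|=O(\sqrt{s_k}).\tag{23}$$

*Step 2: the linear rate.* For large $L$, apply (22) at the first index with $\ell_k\ge L$. The number of indices $j$ with $L\le\ell_j<2L$ is at most

$$c'\omega n\,g(2L)(1+L)^{1-p}\le c''\omega nL,$$

where $c'$ and $c''$ depend only on the listed constants. Summing over dyadic values of $L$ gives $k\le k_1+2c''\omega n\ell_k$ for some $k_1$. This is the stated bound on $\mu_k$.

*Step 3: maximal complementarity.* By Lemma 5, there is a point $u^\circ$ in the relative interior of $\Omega$ such that

$$\langle u^\circ-u_\infty,u-u_\infty\rangle_{M_0}\ge0\quad\text{for all }u\in\Omega.\tag{24}$$

The segment from any point of $\Omega$ to $u^\circ$ can be extended beyond $u^\circ$ within $\Omega$. Hence the ranges of $X^\circ$ and $Z^\circ$ contain those of every optimal $X$ and $Z$.

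Suppose that $w_\infty$ is not maximally complementary. Then one of these two inclusions is strict at $w_\infty$. We treat the inclusion for $X$; the other case is symmetric.

There are a unit vector $v$ and a number $a>0$ with $X_\infty v=0$ and $X^\circ\succeq avv^T$. Hence

$$G_j(u^\circ)\ge a\,v^TZ_jv\ge a\gamma\mu_j\,v^TX_j^{-1}v\ge\frac{a\gamma\mu_j}{v^TX_jv}\ge\frac{a\gamma\mu_j}{\|X_j-X_\infty\|_F}.$$

Let $T_k:=\sum_{j\ge k}\alpha_jG_j(u^\circ)/\tau_j$, which is finite by (15). By (23) and the monotonicity of $s_j$, there is $a'>0$ with

$$T_k\ge a'\sqrt{s_k}.\tag{25}$$

On the other hand, summing (15) with $u^*=u^\circ$ and $1-\kappa\chi=1/3$ gives

$$\begin{aligned}\tfrac13T_k&\le W_k(u^\circ)-\tfrac12\|u_\infty-u^\circ\|_{M_0}^2+\tfrac{2n}\gamma s_k\\&=\frac{G_k(u^\circ)}{\tau_k}+\tfrac12\|u_k-u_\infty\|_{M_0}^2-\langle u^\circ-u_\infty,u_k-u_\infty\rangle_{M_0}+\tfrac{2n}\gamma s_k.\end{aligned}$$

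By (24) with $u=\bar u_k$, the inner product is at least $-d_k\|u^\circ-u_\infty\|_{M_0}$. Using (23), we obtain

$$T_k/3\le G_k(u^\circ)/\tau_k+O(s_k).$$

Since $s_k=o(T_k)$ by (25), we have $G_k(u^\circ)/\tau_k\ge T_k/4$ for large $k$. With (19), this gives

$$T_{k+1}\le(1-\alpha_k/4)T_k\le e^{-3(\ell_{k+1}-\ell_k)/4}\,T_k.$$

Thus $T_k$ decays exponentially in $\ell_k$, which contradicts (25). □

## 9 Discussion and future research

The single inequality (15) replaces the assumptions on the iterates in [DGO12]. Theorem 5(ii) shows that their boundedness assumption can fail on solvable problems, even for the natural choice of $\rho_k$ and $\delta_k$ proportional to $\mu_k$. A slightly larger regularization restores convergence and selects a maximally complementary limit. That limit is strictly complementary whenever a strictly complementary solution exists.

Several limitations remain. We prove no polynomial bound for fixed parameters, and Section 8 requires $\sigma_k>3/4$. The bounds of Theorem 4 do not reach the $O(\sqrt n\log(1/\varepsilon))$ order of short-step methods. We do not know whether safeguard (12c) can be dropped when the largest admissible step is taken. Finally, the analysis assumes exact directions. Extending (15) to inexact solves and testing the rule of Section 8 numerically are natural next steps.

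## A Appendix

**Lemma 4.** *Suppose $x_{k+1}\le(1-a_k)x_k+\epsilon_k$, where $x_k,\epsilon_k\ge0$, $a_k\in[0,1]$ and $\sum\epsilon_k<\infty$. Then $x_k$ converges. Its limit is zero if $\sum a_k=\infty$.*

**Proof.** The sequence $x_k+\sum_{j\ge k}\epsilon_j$ is nonincreasing, and $\sum a_kx_k<\infty$. □

**Lemma 5.** *Let $\Omega$ be a convex subset of a Euclidean space, and let $u_\infty\in\Omega$. There is $u^\circ\in\operatorname{ri}\Omega$ with $\langle u^\circ-u_\infty,u-u_\infty\rangle\ge0$ for all $u\in\Omega$.*

**Proof.** Let $\mathcal K$ be the closed cone generated by $\Omega-u_\infty$, and let $\Pi$ be the projection onto it. Take $d_0\in\operatorname{ri}\mathcal K$ and put $d:=d_0+\Pi(-d_0)$. Then $d\in\operatorname{ri}\mathcal K$, and the projection inequality gives $\langle d,x\rangle\ge0$ for all $x\in\mathcal K$.

By [Roc70, Section 6],

$$\operatorname{ri}\mathcal K=\{t(u-u_\infty)\mid t>0,\ u\in\operatorname{ri}\Omega\}.$$

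So $d=t(u^\circ-u_\infty)$ for some $t>0$ and $u^\circ\in\operatorname{ri}\Omega$. □

**Lemma 6** (Łojasiewicz inequality [BCR98, Corollary 2.6.7]). *Let $\phi$ and $\psi$ be continuous semialgebraic functions on a compact semialgebraic set. If $\psi$ vanishes wherever $\phi$ does, then $|\psi|\le c|\phi|^\vartheta$ on that set for some $c,\vartheta>0$.*

## References

[AS11] H. Attouch and B.F. Svaiter. A continuous dynamical Newton-like approach to solving monotone inclusions. *SIAM J. Control Optim.*, 49:574–598, 2011.

[BCR98] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[BRS92] J. Borwein, S. Reich, and I. Shafrir. Krasnoselski–Mann iterations in normed spaces. *Canad. Math. Bull.*, 35:21–28, 1992.

[CG23] S. Cipolla and J. Gondzio. Proximal stabilized interior point methods and low-frequency-update preconditioning techniques. *J. Optim. Theory Appl.*, 197, 2023. arXiv:2205.01775.

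[CSO26] M. Cummins, M. Santamaria, and B. O'Donoghue. Strongly monotone central path equations for quadratic cone programs. arXiv:2611.18403, 2026.

[CV21] J. Cornelis and W. Vanroose. Convergence analysis of a regularized inexact interior-point method for linear programming problems. arXiv:2105.01333, 2021.

[DGO12] A. Dehghani, J.-L. Goffin, and D. Orban. A primal-dual regularized interior-point method for semidefinite programming. *Les Cahiers du GERAD*, G-2012-12, 2012. Journal version: *Optim. Methods Softw.*, doi:10.1080/10556788.2016.1235708. Theorem numbers refer to the report.

[DY26] L. Ding and J. Yang. A triangular log-det PDHG for semidefinite programming: complementarity selection and global linear convergence. arXiv:2611.03638, 2026.

[FO12] M.P. Friedlander and D. Orban. A primal-dual regularized interior-point method for convex quadratic programs. *Math. Program. Comput.*, 4:71–107, 2012.

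[HKR02] M. Halická, E. de Klerk, and C. Roos. On the convergence of the central path in semidefinite optimization. *SIAM J. Optim.*, 12:1090–1099, 2002.

[KMM93] M. Kojima, N. Megiddo, and S. Mizuno. A primal-dual infeasible-interior-point algorithm for linear programming. *Math. Program.*, 61:263–280, 1993.

[MZ98] R.D.C. Monteiro and Y. Zhang. A unified analysis for a class of long-step primal-dual path-following interior-point algorithms for semidefinite programming. *Math. Program.*, 81:281–299, 1998.

[PG22] S. Pougkakiotis and J. Gondzio. An interior point-proximal method of multipliers for linear positive semi-definite programming. *J. Optim. Theory Appl.*, 192, 2022. arXiv:2010.14285.

[PG26] G.B. Pereira and P.J. Goulart. A unified view of operator splitting and interior-point methods. arXiv:2611.31084, 2026.

[Roc70] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

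[SS99] M.V. Solodov and B.F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 7:323–345, 1999.
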